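# MINIMUM FISHER INFORMATION UNDER NORMAL SCALE CONTAMINATION: A DOUBLY EXPONENTIAL LAW FOR THE SUPPORT

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Let a density proportional to $\exp(-|x|^p/p)$, $1<p\le 2$, be contaminated in a fixed proportion $0<\varepsilon<1$ by an arbitrary scale mixture of itself. We find the asymptotic form of the mixing distribution that minimizes Fisher information for location. Its support is an increasing sequence of scales with $\sigma_{n+1}\sim a\,\sigma_n^{p/(p-1)}$, and the logarithm of the $n$th mass is asymptotically proportional to $-\sigma_n$. The minimax score function is bounded and continuous, and its tail is a sawtooth that returns arbitrarily close to zero. The normal case $p=2$ sharpens the discreteness theorem of Bickel and Collins and settles three questions that they left open. In that case we also evaluate the minimum information asymptotically as $\varepsilon\to0$ and as $\varepsilon\to1$.

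## 1. INTRODUCTION

In Huber's (1964) theory of robust estimation of location, the basic quantity attached to a distribution $F$ on $[-\infty,\infty]$ is

$$I(F)=\int (f')^2/f\;dx. \tag{1.1}$$

Here $f$ is an absolutely continuous density for the part of $F$ on the real line, and $I(F)=\infty$ if there is none. If $F_0$ minimizes $I$ over a convex class, then its score $\psi_0=-f_0'/f_0$ is minimax for the asymptotic variance functional $\int\psi^2f/(\int\psi f')^2$ over the members with finite information.

Bickel and Collins (1982) studied classes consisting of all mixtures of a parametric family. Their Theorem 1 says that, under analyticity and other conditions, the optimal mixing distribution is discrete and its atoms can accumulate only at the ends of the parameter line. It does not say how the atoms are spaced or how fast their masses decay. Their first example is

$$F(x)=(1-\varepsilon)\Phi(x)+\varepsilon\int\Phi(x/\sigma)\,\nu(d\sigma). \tag{1.2}$$

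For this model their Theorem 2 adds that the optimal $\nu_0$ has no mass at $0$ or $\infty$ and has arbitrarily large atoms. Their Remark 3.2 leaves three questions open. Do the atoms accumulate at $\sigma=0$? Is $\psi_0$ continuous at the origin? Is $\psi_0$ bounded?

We show that the answers are no, yes and yes, and we replace discreteness by an asymptotic law. For every $0<\varepsilon<1$, the atoms $\sqrt2<\sigma_1<\sigma_2<\cdots$ of $\nu_0$ and their masses $m_n$ satisfy

$$\frac{\sigma_{n+1}}{\sigma_n^2}\to(1.579\ldots)\,k,\qquad \frac{\log m_n}{\sigma_n}\to-(1.479\ldots)\,k, \tag{1.3}$$

where $k^2>0$ is the Lagrange multiplier of the problem. Thus only $\log_2\log\sigma+O(1)$ atoms lie below $\sigma$. As $x\to\infty$, the score $\psi_0(x)$ oscillates between $0$ and $(2.16\ldots)k$.

Section 2 proves the corresponding result for exponential power densities with exponent $1<p\le2$. Section 3 treats the normal case and compares its minimum information with that of Huber's full contamination neighborhood. It also shows that for $p=1$ the support collapses to one point.

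The later work known to us concerns other models. Collins and Wiens (1985) treat unrestricted contamination of densities that need not be strongly unimodal. For normal *location* mixtures, Johnstone (1994) studies the sparse limit and Koenker and Gu (2026) compute solutions numerically. Barletta and Dytso (2026) bound the number of atoms from below when the mean is bounded. We know of no earlier result on the growth of the atoms in (1.2).

The proof counts the zeros of $\psi_0^2-2\psi_0'-k^2$ in two ways. Optimality forces at least $2n$ zeros not far beyond $x=\sigma_n$. On the other hand, in the normal case, the mixture form allows at most $2n-1$ zeros before $x$ is of order $\sigma_{n-1}^2$, provided the earlier atoms are not too crowded.

The first count is a localized form of Laguerre's rule of signs (Pólya and Szegő (1976), Part V). Sign changes were used to count the atoms of an optimal distribution in a different problem by Dytso, Yagli, Poor and Shamai (2020). The second count rests on the classical fact that the square of a solution of a second order linear differential equation satisfies a third order linear equation (Appell (1880)).

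## 2. THE GENERAL RESULT

Fix $0<\varepsilon<1$ and $1\le p\le2$. Let $h(x)=c_p\exp(-|x|^p/p)$ be a probability density, and put $h_\sigma(x)=\sigma^{-1}h(x/\sigma)$. The score of $h_\sigma$ is

$$\chi_\sigma(x)=\sigma^{-p}|x|^{p-1}\operatorname{sgn}x,$$

and its information is $b^2/\sigma^2$, where $b^2=\int|x|^{2p-2}h\,dx$. Let $H_\sigma$ be the distribution with density $h_\sigma$. Let $H_0$ be unit mass at $0$, and let $H_\infty$ have mass $\frac12$ at each of $\pm\infty$. We minimize $I$ over the distributions

$$F_\nu=(1-\varepsilon)H_1+\varepsilon\int H_\sigma\,\nu(d\sigma),\qquad \nu\text{ a probability measure on }[0,\infty]. \tag{2.1}$$

For $p>1$ put $q=p/(p-1)$ and

$$g(t)=\int_{-t}^{t}(|z|/t)^{2p-2}h(z)\,dz,\qquad t>0. \tag{2.2}$$

The function

$$\tfrac12t^{2p-1}g'(t)=t^{2p-1}h(t)-(2p-2)\int_0^tz^{2p-2}h(z)\,dz$$

vanishes at $0$, has derivative $t^{2p-2}h(t)(1-t^p)$, and has a negative limit at $\infty$. Hence $g$ attains its maximum at exactly one point $\tau$. Put $\rho=g(\tau)$. The constants $\tau$ and $\rho$ depend only on $p$.

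**Theorem 1:** *Let $1<p\le2$ and $0<\varepsilon<1$. A unique $\nu_0$ minimizes $I(F_\nu)$. Write $F_0=F_{\nu_0}$, with score $\psi_0$. The number*

$$k^2=\varepsilon^{-1}\Big[(1-\varepsilon)\int(2\chi_1\psi_0-\psi_0^2)\,h\,dx-I(F_0)\Big] \tag{2.3}$$

*is positive. Take $k>0$, and put $M=k/\sqrt\rho$ and $a=M^{q-1}/\tau$. Then:*

*(i) $\nu_0=\sum_{n\ge1}m_n\delta_{\sigma_n}$, where every $m_n>0$ and $2^{1/p}<\sigma_1<\sigma_2<\cdots<\infty$.*

*(ii) $\sigma_{n+1}/\sigma_n^q\to a$. Consequently $\sigma_n\sim a^{1-p}\theta^{q^n}$ for some $\theta>1$, and the number of atoms below $\sigma$ is $(\log\log\sigma)/\log q+O(1)$ as $\sigma\to\infty$.*

*(iii) $\sigma_n^{-1}\log m_n\to-M\tau/p$.*

*(iv) $\psi_0$ is bounded and continuous, with $\liminf_{x\to\infty}\psi_0(x)=0$ and $\limsup_{x\to\infty}\psi_0(x)=M$. More precisely, if $x_n=\tau\sigma_n$ and $0<\delta<1$, then*

$$\sup\Big\{\big|\psi_0(x)-M(x/x_{n+1})^{p-1}\big|:\ (1+\delta)x_n\le x\le(1-\delta)x_{n+1}\Big\}\to0. \tag{2.4}$$

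We use three standard facts.

* $I$ is convex and vaguely lower semicontinuous (Huber (1981), Section 4.4).
* The zeros $z_j$ of a bounded analytic function on the unit disc, not identically zero, satisfy Blaschke's condition $\sum(1-|z_j|)<\infty$ (Rudin (1987), Theorem 15.23).
* For real $c$, the operator $d/dt+c=e^{-ct}(d/dt)e^{ct}$ lowers the number of zeros of a smooth function on an interval by at most one. This is Rolle's theorem, and it holds whether or not multiplicities are counted.

The map $\nu\mapsto F_\nu$ is vaguely continuous on a compact set, so a minimizer exists. Let $\nu$ be any minimizer, $F_0=F_\nu$, and let $f$ and $\psi$ be the density and score of $F_0$. Since the information is finite, $\nu\{0\}=0$. Let $\pi$ be the restriction of $(1-\varepsilon)\delta_1+\varepsilon\nu$ to $(0,\infty)$. For $x\ne0$ we may differentiate $f=\int h_\sigma\,d\pi$ under the integral sign, and so

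$$\psi(x)=\int\chi_\sigma(x)\,\pi_x(d\sigma),\qquad \pi_x(d\sigma)=h_\sigma(x)\,\pi(d\sigma)/f(x).$$

In particular $\psi$ is odd, and positive on $(0,\infty)$. Define

$$A(\sigma)=\int\psi^2h_\sigma\,dx,\qquad B(\sigma)=\int\psi\chi_\sigma h_\sigma\,dx,\qquad R=A-2B, \tag{2.5}$$

with $R=\infty$ when $A=\infty$. Then $0\le B(\sigma)\le bA(\sigma)^{1/2}/\sigma$. Tonelli's theorem gives $\int A\,d\pi=\int B\,d\pi=I(F_0)$.

The proof of the theorem uses five lemmas. In the first two, the variational and uniqueness arguments are Huber's. The exclusion of mass at $\infty$, the monotonicity of $\psi(x)/x^{p-1}$ and the use of analyticity follow Bickel and Collins. Positive constants $c,C$ may depend on $p$ and $\varepsilon$ and may change from line to line.

**Lemma 1:** *Let $1\le p\le2$. The minimizer $\nu$ is unique and is concentrated on $(2^{1/p},\infty)$. The right side of (2.3) is positive, and*

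$$R(\sigma)\le k^2\quad\text{for all }0<\sigma<\infty,\quad\text{with equality }\nu\text{-a.e.} \tag{2.6}$$

*Moreover $A(\sigma)^{1/2}\le k+2b/\sigma$.*

**Proof:** Put $\lambda=\int_{(0,\infty)}R\,d\nu$. Since $\int R\,d\pi=-I(F_0)$, this is the right side of (2.3).

Set $h_\infty=0$ and $R(\infty)=0$. For $0<\sigma\le\infty$, the mixing measure $(1-t)\nu+t\delta_\sigma$ gives the density $f_t=f+t\Delta$, where $\Delta=\varepsilon(h_\sigma-\int h_r\,\nu(dr))$. The function $t\mapsto(f_t')^2/f_t$ is convex. Its difference quotients at $0$ therefore decrease as $t\downarrow0$, and the quotient at $t=1$ is integrable in $x$. Minimality and monotone convergence give

$$0\le\int(-2\psi\Delta'-\psi^2\Delta)\,dx=\varepsilon\,(\lambda-R(\sigma)).$$

Thus $\lambda\ge0$ and $R\le\lambda$. It follows that $A$ is finite and $A\le\lambda+2bA^{1/2}/\sigma$, whence $A^{1/2}\le\lambda^{1/2}+2b/\sigma$.

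If $\lambda=0$, then $\int\psi^2(x)h(x/\sigma)\,dx\le4b^2/\sigma$. This is impossible, because the left side is positive and increases with $\sigma$. So $\lambda>0$. Now $\lambda=\int R\,d\nu\le\lambda\,\nu(0,\infty)$ shows that $\nu(0,\infty)=1$ and proves (2.6).

Suppose that $\nu(0,1]>0$. Let $\tilde f=\int_{(0,1]}h_\sigma\,d\nu$, with score $\tilde\psi$. For $x>0$ we have $\tilde\psi\ge x^{p-1}$, while the score of $f-\varepsilon\tilde f$ is at most $x^{p-1}$. Since $\psi$ is an average of these two scores, $0<\psi\le\tilde\psi$ for $x>0$. Hence

$$\lambda\,\nu(0,1]=\int_{(0,1]}R\,d\nu=\int\psi(\psi-2\tilde\psi)\tilde f\,dx<0,$$

a contradiction. Therefore $\nu(0,1]=0$, and $\psi(x)\le x^{p-1}$ for $x>0$. If $\sigma^p\le2$, this gives $R(\sigma)=\int\psi(\psi-2\chi_\sigma)h_\sigma\le0$. By (2.6), $\nu(0,2^{1/p}]=0$.

Finally, equality in the convexity inequality for (1.1) forces any two minimizers to have the same score a.e. Both have total mass one on the line, so their densities agree. The density determines $\nu$, by uniqueness of Laplace transforms in the variable $|x|^p/p$. □

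For $x>0$ write

$$y=x^p/p,\qquad s=\sigma^{-p},\qquad w(x)=\psi(x)/x^{p-1}.$$

Under $\pi_x$ the variable $s$ lies in $(0,1]$. Its mean is $w(x)$, and differentiation gives

$$w'(x)=-x^{p-1}\operatorname{Var}_x(s)\le0. \tag{2.7}$$

For the rest of this section $1<p\le2$. On $x>0$ define

$$U=\psi^2-2\psi'-k^2=x^{2p-2}\big(w^2+2\operatorname{Var}_x(s)\big)-2(p-1)x^{p-2}w-k^2 .$$

Then

$$U\le3x^{2p-2}-k^2,\qquad |U|\le C(x^{p-2}+x^{2p-2}). \tag{2.8}$$

Since $\psi(0+)=0$, integration by parts gives

$$R(\sigma)-k^2=\frac{2c_p}{\sigma}\,G(\sigma^{-p}),\qquad G(s)=\int_0^\infty U(x)e^{-sy}\,dx. \tag{2.9}$$

**Lemma 2:** *The score $\psi$ is bounded and continuous, and $\limsup_{x\to\infty}\psi(x)\le M$. Assertion (i) holds. Each $s_n=\sigma_n^{-p}$, $n\ge1$, is a zero of $G$ of order at least two, and*

$$\sum_n s_n<\infty. \tag{2.10}$$

**Proof:** By (2.7), $\psi(u)\ge(u/x)^{p-1}\psi(x)$ for $0<u\le x$. Hence $A(\sigma)\ge\psi(x)^2g(x/\sigma)$. Taking $\sigma=x/\tau$ and using Lemma 1, we get

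$$0<\psi(x)\le\min\big\{x^{p-1},\ \rho^{-1/2}(k+2b\tau/x)\big\},\qquad x>0.$$

This proves the assertions about $\psi$.

By (2.8), $G$ is analytic for $\operatorname{Re}s>0$. It is not identically zero, because $U<0$ near the origin. By (2.6) and (2.9), $G\le0$ on $(0,\infty)$, and $\nu$ is carried by the zeros of $G(\sigma^{-p})$ in $(2^{1/p},\infty)$. These zeros have order at least two and have no finite accumulation point. If $\nu$ had finitely many atoms, then $w$ would be bounded away from $0$ and $\psi$ would be unbounded. This proves (i).

On the disc $|s-1|<1$ we have $|s|^2/2<\operatorname{Re}s<2$, and (2.8) gives $|G(s)|\le C(\operatorname{Re}s)^{-2}$. So $s^4G(s)$ is bounded on this disc, and Blaschke's condition gives (2.10). (For this use of a tangent disc, compare Shapiro and Shields (1962).) □

Put $\sigma_0=s_0=1$ and $v_j=\sigma_j^p=1/s_j$, so that $v_j>2$ for $j\ge1$. We can now write

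$$f=\sum_{j\ge0}d_je^{-s_jy},\qquad d_j>0,\quad \sum_jd_j<\infty.$$

The next two lemmas are the two counts of the zeros of $U$. We locate zeros by their $y$ coordinate.

**Lemma 3:** *There is a constant $C_1$ such that, for every $n\ge1$, $U$ has at least $2n$ distinct zeros in $0<y<C_1nv_n\log v_n$.*

**Proof:** By (2.8) there is $y_0\in(0,1]$ such that $U\le-k^2/2$ for $0<y\le y_0$. Suppose that $Y\ge1$ and that $U$ has at most $2n-1$ zeros in $0<y<Y$. Let $y_1,\ldots,y_m$ be those at which it changes sign. Each exceeds $y_0$. With $P(y)=\prod_{l=1}^m(1-y/y_l)$ we have $UP\le0$ for $0<y<Y$, and

$$\int_0^\infty UPe^{-sy}\,dx=\prod_{l=1}^m\Big(1+\frac1{y_l}\frac d{ds}\Big)G(s).$$

Counted with multiplicity, $G$ has at least $2n$ zeros in $[s_n,1]$. Since $m\le2n-1$, the integral vanishes at some $s\in[s_n,1]$. Consequently

$$\int_{y<Y}|UP|e^{-y}\,dx\le\int_{y>Y}|UP|e^{-y/v_n}\,dx. \tag{2.11}$$

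For $y\le y_0/(4n)$ we have $P\ge\frac12$, so the left side of (2.11) is at least $c/n$. For $y>Y$ we have $|P|\le(y/y_0)^{2n-1}$ and, by (2.8), $|U|\,dx\le Cy\,dy$. So the right side is at most

$$C\int_Y^\infty(y/y_0)^{2n}e^{-y/v_n}\,dy\le C\,(4nv_n/y_0)^{2n}\,v_n\,e^{-Y/(2v_n)}.$$

Taking logarithms gives $Y\le Cnv_n\log(nv_n)$. By (2.10), $ns_n\le\sum s_j<\infty$, so $n\le Cv_n$. Thus $Y\le Cnv_n\log v_n$, and any $C_1>\max(C,1)$ will serve. □

**Lemma 4:** *There is a constant $c_1>0$ with the following property. If $i\ge1$ and*

$$\Lambda_i:=\sum_{j=0}^{i-1}\frac1{s_j-s_i}\le c_1v_i^q, \tag{2.12}$$

*then $U$ has at most $2i+1$ distinct zeros in $0<y<c_1v_i^q$.*

**Proof:** We have $f^2U=2ff''-(f')^2-k^2f^2$, and therefore

$$(f^2U)'=2f\,(f'''-k^2f'). \tag{2.13}$$

The last factor is linear in $f$. Put $\beta=2/q$ and $T=x^{3-3p}(f'''-k^2f')$. Direct calculation gives

$$T=\sum_{j\ge0}d_je^{-s_jy}\Big[-s_j^3+\frac{3(p-1)s_j^2}{py}+\frac{(p-1)(2-p)s_j}{(py)^2}+\frac{k^2s_j}{(py)^\beta}\Big]. \tag{2.14}$$

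This series may be differentiated termwise for $y>0$, since $\sum d_j<\infty$ and $s_j\le1$. Let $Y=c_1v_i^q$, and put

$$L=\prod_{j<i}\Big(\frac d{dy}+s_j\Big)^2,\qquad Q(t)=\prod_{j<i}(s_j-t)^2 .$$

It suffices to show that $LT>0$ for $0<y<Y$. For then $T$ has at most $2i$ zeros there, and by (2.13) $U$ has at most $2i+1$.

We have $Le^{-ty}=Q(t)e^{-ty}$. Hence, for $r>0$,

$$L\big(y^{-r}e^{-sy}\big)=\frac1{\Gamma(r)}\int_0^\infty t^{r-1}Q(s+t)e^{-(s+t)y}\,dt\ge0. \tag{2.15}$$

So the last three terms in the bracket of (2.14) contribute nonnegatively to $LT$. The first term contributes $0$ when $j<i$.

Now let $l\ge i$, $0<y<Y$ and $0<t<1/(2Y)$. By (2.12),

$$\frac{Q(s_l+t)}{Q(s_l)}=\prod_{j<i}\Big(1-\frac t{s_j-s_l}\Big)^2\ge(1-t\Lambda_i)^2\ge\frac14 ,$$

and also $e^{-ty}\ge\frac12$. Keep only this range of $t$ in (2.15), with $r=\beta$. We obtain

$$LT\ge\sum_{l\ge i}d_ls_lQ(s_l)e^{-s_ly}\Big[-s_l^2+\frac{k^2}{8\,\Gamma(\beta+1)(2pY)^\beta}\Big].$$

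Here $s_l\le s_i$ and $Y^\beta=c_1^\beta s_i^{-2}$. Every bracket is therefore positive if $c_1$ is chosen so that $8\,\Gamma(\beta+1)(2pc_1)^\beta<k^2$. □

**Lemma 5:** $\ \liminf_{n\to\infty}(\log\sigma_{n+1})/\log\sigma_n\ge q$.

**Proof:** Compare Lemma 4 with Lemma 3 for $n=i+1$. Whenever (2.12) holds, we must have

$$c_1v_i^q\le C_1(i+1)\,v_{i+1}\log v_{i+1}. \tag{2.16}$$

Fix $K\ge\max(3,\ 2/c_1,\ 8C_1/c_1)$. Call an index $i\ge1$ *good* if

$$v_i\ge K(i+1)\log v_i\qquad\text{and}\qquad\frac{v_j}{j+1}\le\frac{v_i}{i+1}\quad(0\le j<i). \tag{2.17}$$

Some index satisfies the first inequality. Otherwise $v_i=O(i\log i)$, contrary to (2.10). The least such $i$ is good, because for $0\le j<i$ we then have $v_j/(j+1)\le K\log v_i\le v_i/(i+1)$.

Let $i$ be good. Then $v_i\ge\max(4,i)$, and $v_i-v_j\ge v_i(i-j)/(i+1)$ for $j<i$. Since $q\ge2$,

$$\Lambda_i=\sum_{j<i}\frac{v_iv_j}{v_i-v_j}\le v_i(i+1)(1+\log i)\le2v_i(i+1)\log v_i\le\frac{2v_i^2}K\le c_1v_i^q .$$

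So (2.16) holds, and it gives

$$v_{i+1}\log v_{i+1}\ge(c_1K/C_1)\,v_i\log v_i\ge8v_i\log v_i\ge4v_i\log(4v_i).$$

Thus $v_{i+1}\ge4v_i$. It follows that $v_{i+1}/(i+2)\ge v_i/(i+1)$ and that

$$v_{i+1}/\log v_{i+1}\ge2v_i/\log v_i\ge K(i+2).$$

Hence $i+1$ is good.

By induction, (2.16) and $v_{i+1}\ge4v_i$ hold for all large $i$. The latter gives $i=O(\log v_i)$. The lemma follows on taking logarithms in (2.16). □

**Proof of Theorem 1:** Uniqueness, the positivity of (2.3), and (i) are contained in Lemmas 1 and 2.

*Proof of (ii).* For $z>0$ put

$$w_n(z)=\psi(\sigma_nz)/z^{p-1}=\sigma_n^{p-1}w(\sigma_nz),\qquad S_n=\{\sigma_n^{p-1}s_j:\ j\ge0\}.$$

Each $w_n$ is nonincreasing, and $0\le w_n(z)\le Cz^{1-p}$. The variance of a random variable is at least the squared distance from its mean to its set of values. So (2.7) gives

$$-w_n'(z)\ge\sigma_nz^{p-1}\operatorname{dist}(w_n(z),S_n)^2 .$$

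For each $\delta>0$ it follows that

$$\int_\delta^\infty z^{p-1}\operatorname{dist}(w_n(z),S_n)^2\,dz\le w_n(\delta)/\sigma_n\to0 .$$

Start with any subsequence. By the last display and Helly's theorem, it has a further subsequence along which $w_n\to w_\infty$ pointwise and $\operatorname{dist}(w_n(z),S_n)\to0$ for $z$ in a set $Z$ of full measure. We work along this subsequence.

If $z\in Z$ and $w_\infty(z)>0$, there are indices $j(n)\to\infty$ such that

$$\sigma_n^{p-1}s_{j(n)}\to w_\infty(z). \tag{2.18}$$

Lemma 5 implies that $s_{j+1}/s_j\to0$. Hence $w_\infty$ takes at most one positive value on $Z$. Being monotone, it equals a constant $u$ on some interval $(0,t)$ and vanishes for $z>t$.

Since $\psi$ is bounded, $B(\sigma)\to0$ as $\sigma\to\infty$. By bounded convergence, for each $r>0$,

$$R(r\sigma_n)\to\int|z|^{2p-2}w_\infty(|z|)^2h_r(z)\,dz .$$

By (2.6) this limit is at most $k^2$, and it equals $k^2$ when $r=1$. Therefore $u>0$ and $t>0$. Also $t<\infty$, because $z^{p-1}w_\infty(z)$ is bounded. The limit is thus $u^2t^{2p-2}g(t/r)$. It is largest at $r=1$, where it equals $k^2$, and so

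$$t=\tau,\qquad u=M\tau^{1-p}.$$

Now (2.18), at a point $z\in Z$ with $z<\tau$, says that $\sigma_n/\sigma_{j(n)}^q\to u^{q-1}=a$. In particular $(\log\sigma_n)/\log\sigma_{j(n)}\to q$. Since $q>1$, we have $j(n)\le n-1$ eventually. By Lemma 5, $\liminf(\log\sigma_n)/\log\sigma_{n-2}\ge q^2>q$, so $j(n)\ge n-1$ eventually. Hence $j(n)=n-1$.

The limits found do not depend on the subsequence. Along the full sequence, then, $\sigma_n/\sigma_{n-1}^q\to a$ and

$$\psi(\sigma_nz)\to\begin{cases}M(z/\tau)^{p-1},&0<z<\tau,\\ 0,&z>\tau.\end{cases} \tag{2.19}$$

Put $\ell_n=\log(a^{p-1}\sigma_n)$. Then $\ell_{n+1}=q\ell_n+e_n$ with $e_n\to0$. So $q^{-n}\ell_n$ has a limit $\log\theta$, and

$$\ell_n-q^n\log\theta=-\sum_{i\ge0}q^{-i-1}e_{n+i}\to0.$$

Since $\ell_n\to\infty$, we have $\theta>1$. This gives the formula for $\sigma_n$, and the count of atoms follows.

*Proof of (iii).* Put $\kappa=M\tau/p$ and fix $z>\tau$. By (2.19) and bounded convergence,

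$$\log f(\sigma_nz)=\log f(0)-\sigma_n\int_0^z\psi(\sigma_nr)\,dr=-(\kappa+o(1))\sigma_n. \tag{2.20}$$

Write $\omega_j(x)=\pi_x\{\sigma_j\}$. Then

$$\omega_n(\sigma_nz)\,f(\sigma_nz)=\varepsilon m_nh(z)/\sigma_n. \tag{2.21}$$

Since $\omega_n\le1$, we get $m_n\le\exp\{-(\kappa+o(1))\sigma_n\}$. By (ii) it follows that $\sum_{j>n}m_j\le\exp(-\kappa\sigma_{n+1}/2)$ for large $n$. This is $o(f(\sigma_nz))$, and $h_{\sigma_j}\le c_p$, so $\sum_{j>n}\omega_j(\sigma_nz)\to0$.

For the earlier components,

$$\chi_{\sigma_{n-1}}(\sigma_nz)\sum_{j<n}\omega_j(\sigma_nz)\le\psi(\sigma_nz)\to0,$$

while $\chi_{\sigma_{n-1}}(\sigma_nz)\to M(z/\tau)^{p-1}>0$. We conclude that

$$\omega_n(\sigma_nz)\to1\qquad(z>\tau). \tag{2.22}$$

Assertion (iii) follows from (2.20), (2.21) and (2.22).

*Proof of (iv).* Let $x$ range over the interval in (2.4). By (ii), $\chi_{\sigma_n}(x)=(M+o(1))(x/x_{n+1})^{p-1}$ uniformly. It is thus enough to compare $\psi$ with $\chi_{\sigma_n}$.

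The ratio $\psi/\chi_{\sigma_n}=w/s_n$ is nonincreasing, and by (2.19) its value at $(1-\delta)x_{n+1}$ tends to $1$. This gives the lower bound.

For the upper bound,

$$\psi(x)\le\chi_{\sigma_n}(x)+\sum_{j<n}\chi_{\sigma_j}(x)\,\omega_j(x)/\omega_n(x).$$

The $j$th summand is a positive multiple of $x^{p-1}e^{-(s_j-s_n)y}$, which decreases wherever $(s_j-s_n)x^p\ge p-1$. For large $n$ this condition holds for all $j<n$ and $x\ge x_n$, since $s_{n-1}/s_n\to\infty$. The sum is therefore at most its value at $\xi=(1+\delta)x_n$. That value is at most $\psi(\xi)/\omega_n(\xi)$, which tends to $0$ by (2.19) and (2.22).

This proves (2.4). The rest of (iv) follows from (2.4) and Lemma 2. □

**Remark 2.1.** The restriction $p\le2$ matters in two places. It fixes the sign of the third term in (2.14), and it gives $q\ge2$ in Lemma 5. We make no claim for $p>2$, or for arbitrary families satisfying conditions (A)–(F) of Bickel and Collins. Also, the theorem is asymptotic in $n$. It does not give $k$, $\theta$ or the individual atoms in closed form.

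## 3. EXAMPLES

**(i) The normal distribution, $p=2$.**

Here $h=\phi$, $q=2$, and (2.1) is the model (1.2). The constant $\tau$ is the positive root of $(t^3+2t)\phi(t)=2\Phi(t)-1$, and $\rho=\tau\phi(\tau)$. Numerically, $\tau\approx1.369$ and $\rho\approx0.214$. The multiplier $k^2$ is the number $-m$ in equation (3.3) of Bickel and Collins.

**Theorem 2:** *In the model (1.2), for every $0<\varepsilon<1$:*

*a) The support of $\nu_0$ is a sequence $\sqrt2<\sigma_1<\sigma_2<\cdots$ satisfying*

$$\frac{\sigma_{n+1}}{\sigma_n^2}\to\frac k{\tau\sqrt\rho},\qquad\frac{\log m_n}{\sigma_n}\to-\frac{\tau k}{2\sqrt\rho}.$$

*b) The score $\psi_0$ is bounded and real analytic on the whole line. Its lower and upper limits at $+\infty$ are $0$ and $k/\sqrt\rho$.*

**Remark 3.1.** By (2.4), $\psi_0(x)$ is close to the straight line $x/\sigma_n^2$ over almost all of the interval from $\tau\sigma_n$ to $\tau\sigma_{n+1}$. It climbs to about $M$, falls to nearly zero, and starts again with a much smaller slope.

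**Remark 3.2.** Any minimax score has variance at most $1/I(F_0)$ at $F_0$. By the case of equality in the Cauchy–Schwarz inequality, it is a multiple of $\psi_0$ a.e. Hence no monotone score, and no score tending to zero at infinity, is minimax in (1.2).

**Proof of Theorem 2:** The density $\sum d_j\exp(-s_jx^2/2)$ is entire, since $\sum d_j<\infty$ and $s_j\le1$. It is positive on the line, so $\psi_0$ is real analytic. The rest is Theorem 1. □

Bickel and Collins proposed measuring the breadth of the normal scale mixtures by comparing the minimum $I_1(\varepsilon)$ in (1.2) with the minimum $I^*(\varepsilon)$ under arbitrary symmetric contamination. Huber (1964) showed that

$$I^*(\varepsilon)=(1-\varepsilon)(2\Phi(c)-1),\qquad\text{where}\quad 2\phi(c)/c-2\Phi(-c)=\varepsilon/(1-\varepsilon).$$

It follows that $1-I^*(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$, and $I^*(\varepsilon)\sim(2/\pi)(1-\varepsilon)^2$ as $\varepsilon\to1$. We can make the comparison at both ends.

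**Theorem 3:** *In the model (1.2):*

*a) As $\varepsilon\to0$, $\ 1-I_1(\varepsilon)\sim2\rho\,\varepsilon\log(1/\varepsilon)$ and $k^2\sim2\rho\log(1/\varepsilon)$.*

*b) As $\varepsilon\to1$, $\ I_1(\varepsilon)\sim3(16\pi)^{-1/3}(1-\varepsilon)^{4/3}$.*

**Remark 3.3.** In the limit of light contamination, scale mixtures can remove only about $21.4\%$ as much information as arbitrary symmetric contamination. Under heavy contamination, $I_1/I^*\to\infty$.

**Proof of Theorem 3:** Let $\eta$ be bounded, odd, and nonnegative on $(0,\infty)$. Define $A_\eta,B_\eta,R_\eta$ by (2.5) with $\eta$ in place of $\psi$. Expanding $\int(\psi_0-\eta)^2f_0\ge0$ gives

$$I_1(\varepsilon)\ge-(1-\varepsilon)R_\eta(1)-\varepsilon\sup_\sigma R_\eta(\sigma). \tag{3.1}$$

*Proof of a).* Let $X^2=2\log(1/\varepsilon)$. Take $\eta(x)=x$ for $|x|\le X$ and $\eta(x)=0$ otherwise. Then

$$R_\eta(\sigma)\le A_\eta(\sigma)=X^2g(X/\sigma)\le\rho X^2,\qquad -R_\eta(1)=\int_{-X}^Xx^2\phi\,dx=1-O(\varepsilon X).$$

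So (3.1) gives $1-I_1\le(\rho+o(1))\varepsilon X^2$.

For the reverse inequality let $\sigma=X/\tau$, $f_1=(1-\varepsilon)\phi$ and $f_2=\varepsilon h_\sigma$. The information of $f_1+f_2$ is

$$1-\varepsilon+\frac\varepsilon{\sigma^2}-(1-\sigma^{-2})^2\int x^2\frac{f_1f_2}{f_1+f_2}\,dx .$$

Fix $0<\zeta<1$. Uniformly on $|x|\le\zeta X$ we have $f_2/f_1=O(\varepsilon^{1-\zeta^2})\to0$. So the integral is at least $(1+o(1))\,\varepsilon\zeta^2X^2g(\zeta\tau)$. Letting $\zeta\uparrow1$ proves the first assertion.

By (2.3), $-(1-\varepsilon)R(1)=I_1+\varepsilon k^2$. Also $-R(1)=1-\int(\psi_0-x)^2\phi\le1$. Hence $\varepsilon k^2\le1-I_1$ and $-R(1)\ge I_1$. The first of these is the required upper bound on $k^2$.

For the lower bound, fix $N>1$. Apply (3.1) at contamination level $N\varepsilon$, taking for $\eta$ the optimal score at level $\varepsilon$. This gives

$$I_1(N\varepsilon)\ge(1-N\varepsilon)I_1(\varepsilon)-N\varepsilon k^2 .$$

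By the first assertion, $k^2\ge(1-1/N+o(1))\rho X^2$. Let $N\to\infty$.

*Proof of b).* Put $\delta=1-\varepsilon$, $J=\int(\phi')^2dx=1/(4\sqrt\pi)$ and $\alpha=(\delta^2J)^{1/3}$. Then $\delta=o(\alpha)$, and we must show that $I_1\sim3\alpha^2$.

The density $l(x)=\frac\alpha2e^{-\alpha|x|}$ is a normal scale mixture (Andrews and Mallows (1974)). Therefore

$$I_1\le\int\frac{(\delta\phi'+\varepsilon l')^2}{\varepsilon l}\,dx=\varepsilon\alpha^2+O(\delta\alpha)+\frac{2\delta^2}{\varepsilon\alpha}\int(\phi')^2e^{\alpha|x|}\,dx=(3+o(1))\alpha^2 .$$

For the reverse inequality fix $0<\zeta<1$ and take $\eta(x)=\alpha\operatorname{sgn}x+2\zeta(\delta/\alpha)\,x\phi(x)$. We have $h_\sigma\le h_\sigma(0)$ and $B_\eta(\sigma)\ge2\alpha h_\sigma(0)$. Hence, for small $\delta$ and all $\sigma$,

$$R_\eta(\sigma)\le\alpha^2+h_\sigma(0)\big[8\zeta\delta\phi(0)+4\zeta^2\alpha-4\alpha\big]\le\alpha^2 .$$

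Also $B_\eta(1)\ge2\zeta\delta J/\alpha$ and $A_\eta(1)=O(\alpha)$, so that $-\delta R_\eta(1)\ge(4\zeta+o(1))\alpha^2$. By (3.1), $I_1\ge(4\zeta-1+o(1))\alpha^2$. Let $\zeta\uparrow1$. □

**(ii) The double exponential distribution, $p=1$.**

This example shows that the condition $p>1$ in Theorem 1 cannot be dropped.

**Theorem 4:** *Let $h(x)=\frac12e^{-|x|}$ and $0<\varepsilon<1$. The minimizer in (2.1) is unique and is a unit mass at some $\sigma\in(2,\infty)$.*

**Proof:** Lemma 1 and (2.7) apply, with $\psi=w$ on $(0,\infty)$ and $s=1/\sigma$. Integration by parts now leaves a boundary term:

$$R(1/s)-k^2=s\,\tilde G(s),\qquad\tilde G(s)=\int_0^\infty Ue^{-sx}\,dx-2w(0+).$$

Here $U=w^2-2w'-k^2=2E_x(s^2)-w^2-k^2$, where $E_x$ denotes expectation under $\pi_x$. Differentiation gives

$$U'=-2E_x[s(s-w)^2]<0.$$

The inequality is strict because $\pi$ charges both $\{1\}$ and $(2,\infty)$. So $U$ changes sign at most once.

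If $U$ has constant sign, then $\tilde G'(s)=-\int_0^\infty xUe^{-sx}\,dx$ has no zero. If $U$ changes sign at $x_*$, then

$$(d/ds+x_*)\,\tilde G'(s)=\int_0^\infty x(x-x_*)Ue^{-sx}\,dx<0,$$

so $\tilde G'$ has at most one zero. By (2.6), every point of the support of $\nu_0$ gives a maximum of $\tilde G$, and hence a zero of $\tilde G'$. The support is therefore a single point. □
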